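# Global Optimality for Constrained Exploration without Coverage: A Square-Root Law for Entropy Policy Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximizing the entropy of the occupancy measure by policy gradient is a standard way to explore. Its global guarantees, including those for the Policy Gradient Penalty (PGP) method of Wolf, Fatkhullin and He [1], assume a well-conditioned occupancy map or an initial distribution that already covers the state space. We determine what the method achieves without these assumptions. Let $H$ be the effective horizon and $\nu$ the largest slope of the penalty. In every finite MDP and from every initial distribution, the last iterate of projected softmax PGP is globally near-optimal after $\exp(\widetilde O(\sqrt{H(1+\nu)}))$ rollouts. The square root is sharp: on MDPs of size polynomial in $H$, the worst-case cost of entropy maximization by this method is $H^{\Theta(\sqrt H)}$. The lower bound extends to a broad class of on-policy methods with an exact critic. Removing the projection, or using a large quadratic penalty, raises the cost to $e^{\Omega(H)}$.

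## 1 Introduction

Maximum-entropy exploration seeks a policy whose state-action occupancy measure $\lambda$ is as spread out as possible [2]. The gradient of this objective is an ordinary policy gradient for the pseudo-reward $-\log\lambda$, which has led to many practical algorithms [3, 4]. Wolf, Fatkhullin and He [1] add safety and imitation constraints through a penalty and prove global last-iterate convergence.

Their bounds depend on the Lipschitz constant of the inverse occupancy map. They control this constant for tabular softmax policies by assuming that every state has positive initial probability. Related analyses make similar assumptions [5, 6]. In that setting the initial distribution already reaches every state, so a basic question remains open: *can the entropy gradient itself lead the agent to states that are hard to reach, and at what cost?*

We show that it can, at a cost exponential in the square root of the horizon. Suppose that action probabilities are bounded below. Along a trajectory of a good policy, the logarithm of the factor by which states are under-visited then typically grows by at most a logarithmic amount $h$ per step. Before reaching a state that is under-visited by a factor $e^X$, the trajectory collects about $X^2/(2h)$ in entropy bonus. Once $X$ is of order $\sqrt H$, up to logarithms, this bonus pays for everything that can be lost afterwards.

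**Contributions.**

- **(C1)** We prove a gradient domination inequality for penalized occupancy entropy in which the distribution mismatch coefficient is replaced by $\exp(\widetilde O(\sqrt{H(1+\nu)}))$. It holds in every finite MDP (Theorem 5.1).
- **(C2)** We deduce global last-iterate convergence of PGP with the same-batch estimator of [1], without coverage, an invertibility constant or entropy smoothing (Theorem 5.2). Capping the slope of the penalty extends this to constrained exploration (Corollary 5.4).
- **(C3)** We prove a lower bound that matches up to a constant factor in the exponent. It also applies to on-policy natural gradient and mirror ascent methods (Theorem 6.2). Both the projection and the cap are needed for a subexponential rate (Section 6).

## 2 Related Work

**Entropy Maximization.** Polynomial sample complexity is attainable by algorithms that learn a model and explore by a separate mechanism [2, 7]. Our subject is the method whose only learning signal is the gradient of the objective. The works [8, 9] discuss how well a maximum-entropy policy covers the state space, whereas we study the cost of finding one.

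**Convex Reinforcement Learning.** Global rates for policy gradient follow from hidden convexity [1, 5, 10] or from gradient domination with a mismatch coefficient [6]. Last-iterate guarantees for constrained MDPs also appear in [11]. To our knowledge, neither a coverage-free subexponential upper bound nor a superpolynomial lower bound was known for policy gradient on occupancy entropy. Our final contraction step follows [5, 10].

**Exploration in Policy Optimization.** For fixed rewards, policy gradient can be exponentially slow [12, 13, 14]. Those results do not address a reward that grows without bound on neglected states. Policy covers [15] and optimistic on-policy evaluation [16] give polynomial rates by adding bonuses designed to dominate the unknown value. These are the closest positive results.

We borrow from [15, 17] the idea of stopping a comparator at its first poorly covered state. The new step is to add up the logarithmic bonuses collected on the way there. Our hard instance is a combination lock [18] with a small cost for advancing, as in [19]. Here the entropy itself generates that cost.

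## 3 Preliminaries

**Notation.** Logarithms are natural, $[u]_+=\max\{u,0\}$, and $\|\cdot\|$ is the Euclidean or spectral norm. The letters $c,C$ denote positive absolute constants that may change between occurrences. Tildes hide logarithms of the problem parameters.

**Markov Decision Process.** We consider a finite MDP with transition kernel $\mathbb P$, arbitrary initial distribution $\mu_0$, discount $\gamma\in(0,1)$ and effective horizon $H=1/(1-\gamma)$. Action sets may depend on the state, and $n\ge2$ bounds the number of state-action pairs $z=(s,a)$. States that no policy can reach are omitted from all sums.

**Policy Parametrization.** We use the anchored tabular softmax of [1]. Each state has a reference action $a_0$ with logit zero, and $\pi_\theta(a|s)\propto e^{\theta_{s,a}}$. The remaining logits lie in the box $\Theta_R=\{\|\theta\|_\infty\le R\}$. Every action then has probability at least $e^{-2R}/n$.

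**Occupancy Measure.** A stationary policy $\pi$ induces $\lambda^\pi(z)=(1-\gamma)\sum_t\gamma^t\Pr(z_t=z)$. Its state marginal satisfies

$$d^\pi(s')=(1-\gamma)\mu_0(s')+\gamma\sum_{s,a}d^\pi(s)\pi(a|s)\mathbb P(s'|s,a).\tag{Flow}$$

## 4 Problem Formulation

With $\mathcal H(\lambda)=-\sum_z\lambda(z)\log\lambda(z)$, constrained maximum-entropy exploration is the problem

$$\mathcal H^*=\max_\pi\ \mathcal H(\lambda^\pi)\quad\text{s.t.}\quad\mathcal R(\lambda^\pi)\le0.\tag{CME}$$

We analyze the penalized problem

$$\min_\pi\ P(\pi):=-\mathcal H(\lambda^\pi)+\Phi(\lambda^\pi),\tag{PEN}$$

and write $P(\theta)=P(\pi_\theta)$.

**Assumption 4.1 (Regularity).** On $\{\lambda\ge0:\|\lambda\|_1\le1\}$, the function $\Phi$ is convex and differentiable, with

$$\|\nabla\Phi(\lambda)\|_\infty\le\nu,\qquad\|\nabla\Phi(\lambda)-\nabla\Phi(\lambda')\|_\infty\le L_\Phi\|\lambda-\lambda'\|_1.$$

This covers the following **examples**.

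- **(Pure Exploration)** Take $\Phi=0$.
- **(Constraints)** Let $\mathcal R$ satisfy Assumption 4.1 with constants $1$ and $L_{\mathcal R}$. Take $\Phi=\varphi_{\beta,\nu}\circ\mathcal R$, where
$$\varphi_{\beta,\nu}(u)=\int_0^u\min\{2\beta[v]_+,\nu\}\,dv.$$
Then $L_\Phi\le2\beta+\nu L_{\mathcal R}$. This is a classical smoothing of the exact penalty [20]. If $\mathcal R\le1$ and $\nu=2\beta$, it equals the quadratic penalty of [1].
- **(Rewards)** Take $\Phi(\lambda)=-\nu\langle r_{\rm ext},\lambda\rangle$ for a reward $r_{\rm ext}$ with values in $[0,1]$.

## 5 Policy Gradient Penalty Method

**Policy Gradient.** For a fully supported policy $\pi$, define the pseudo-reward

$$r=-\log\lambda^\pi-\nabla\Phi(\lambda^\pi).$$

Let $V$, $Q$ and $A=Q-V$ be the unnormalized value, action-value and advantage functions of $\pi$ for this fixed reward. By the chain rule and the policy gradient theorem [21], the derivative along a path of policies is

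$$-\dot P=\sum_sd^\pi(s)\sum_a\dot\pi(a|s)Q(s,a).\tag{PG}$$

> **Algorithm 1 (PGP [1]).** Start from $\theta^{(0)}\in\Theta_R$. For $k=0,\dots,N-1$:
>
> 1. Draw $B$ independent rollouts $(z^b_t)_{t<T}$ from $\pi_{\theta^{(k)}}$.
> 2. Set $\hat\lambda(z)=\frac{1-\gamma}B\sum_{b,t}\gamma^t\mathbf 1\{z_t^b=z\}$ and $\hat r=-\log\hat\lambda-\nabla\Phi(\hat\lambda)$.
> 3. Set $\hat g=\frac{1-\gamma}B\sum_{b,t}\gamma^t\hat r(z^b_t)\psi^b_t$, where $\psi_t^b=\sum_{j\le t}\nabla_\theta\log\pi_{\theta^{(k)}}(a^b_j|s^b_j)$.
> 4. Update $\theta^{(k+1)}=\operatorname{proj}_{\Theta_R}(\theta^{(k)}+\eta\hat g)$.

The logarithm is evaluated only at visited pairs, so no smoothing is needed. Lemma A.1 shows that $P$ is $L_P$-smooth in $\theta$, with $L_P=CH^2(\log n+\nu+L_\Phi)$.

### 5.1 Theoretical Analysis

The improvement toward a comparator $\bar\pi$ that is visible under the distribution of $\pi$ is

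$$\operatorname{Gap}(\pi,\bar\pi)=\sum_sd^\pi(s)\Big[\sum_a\bar\pi(a|s)A(s,a)\Big]_+.$$

The classical bound [12, 13] controls suboptimality by this quantity times $\|d^{\bar\pi}/d^\pi\|_\infty$. For entropy objectives that factor can be replaced by one that does not depend on the dynamics or on $\mu_0$.

**Theorem 5.1 (Gradient Domination without Coverage).** *Let Assumption 4.1 hold. Suppose that $\pi$ gives every action probability at least $\delta>0$ and that $\bar\pi$ has full support. For $\rho\in(0,1)$, set*

$$h=\log\frac H{\delta\rho},\qquad U=\log\frac n\rho+2\nu+1.$$

*Then*

$$P(\pi)-P(\bar\pi)\le e^{1+2h+\sqrt{2HUh}}\operatorname{Gap}(\pi,\bar\pi)+\rho(U+1).$$

*Proof.* **(Sketch)** Stop $\bar\pi$ when $\log(d^{\bar\pi}/d^\pi)$ first exceeds a threshold $X$. By (Flow), this log-ratio rarely rises by more than $h$ in one step. The bonus collected before stopping is therefore about $X^2/(2h)$, while stopping loses at most about $HU$. The full proof is in Appendix B.1. ∎

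### 5.2 Sample Complexity Analysis

**Theorem 5.2 (Last-Iterate Convergence).** *Let Assumption 4.1 hold, let $\varepsilon\in(0,1/2]$ and $0<\eta\le1/L_P$, and put*

$$\iota=\log\frac{nH(1+\nu)(1+L_\Phi)}\varepsilon.$$

*There are $R\in[\iota,C\iota]$ and $N,B,T$, depending only on $(n,H,\nu,L_\Phi,\varepsilon,\eta)$, with*

$$NBT\le\eta^{-C}\exp\Big(C\sqrt{H\iota(\iota+\nu)}\Big),$$

*such that for every $\mu_0$ and every $\theta^{(0)}\in\Theta_R$, Algorithm 1 satisfies*

$$P(\theta^{(N)})\le\min_\pi P(\pi)+\varepsilon$$

*with probability at least $1-\varepsilon$. The minimum is over all stationary policies.*

*Proof.* **(Sketch)** Theorem 5.1 supplies a descent direction inside the box. This gives a contraction that tolerates the estimation error. See Appendix B.2. ∎

For $\eta=1/L_P$, the factor $\eta^{-C}$ is absorbed in the exponential. To return to (CME), we use strong duality as in [1].

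**Assumption 5.3 (Strong Duality).** Problem (CME) is feasible, and some $\nu^*\ge0$ satisfies $\mathcal H(\lambda^\pi)-\nu^*\mathcal R(\lambda^\pi)\le\mathcal H^*$ for every $\pi$.

**Corollary 5.4.** *Under Assumption 5.3, take $\Phi=\varphi_{\beta,\nu}\circ\mathcal R$ with $\nu=\nu^*+1$ and $\beta=\nu^2/\varepsilon$. After $\exp(\widetilde O(\sqrt{H(1+\nu^*)}))$ rollouts, with probability at least $1-\varepsilon$, the occupancy measure $\lambda$ of the last iterate satisfies*

$$\mathcal H(\lambda)\ge\mathcal H^*-\varepsilon,\qquad\mathcal R(\lambda)\le\varepsilon.$$

*Proof.* Apply Theorem 5.2 with accuracy $\varepsilon/2$. Since $\min P\le-\mathcal H^*$,

$$0\le\Phi(\lambda)\le\mathcal H(\lambda)-\mathcal H^*+\varepsilon/2\le\nu^*[\mathcal R(\lambda)]_++\varepsilon/2.$$

This gives the first claim. The second follows from $\varphi_{\beta,\nu}(u)\ge\nu[u]_+-\nu^2/(4\beta)$. ∎

In the reward example, the choice $\nu=(1+\log n)/\varepsilon$ similarly gives an $\varepsilon$-optimal normalized return after $\exp(\widetilde O(\sqrt{H/\varepsilon}))$ rollouts.

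## 6 Lower Bounds

In this section $H$ exceeds an absolute constant. Fix integers $M\ge H$ and $L\in[40\log H,\,H/16]$.

**The Lock.** The MDP has gates $1,\dots,L$, an absorbing pit, a small room of $M$ states and a large room of $M^{10}$ states.

- The agent starts at gate $1$ or in the pit, with equal probability.
- The pit and the room states have one action each. In a room, it leads to a uniformly random state of that room.
- At a gate, the reference action *leave* leads to a uniformly random state of the small room.
- The other action, *advance*, leads to the pit with probability $1/(10L)$. Otherwise it leads to the next gate or, from gate $L$, to a uniformly random state of the large room.

We take

$$\mathcal R(\lambda)=\lambda(\text{pit})-\lambda(\text{large room})-\tfrac14,\qquad\Phi=\varphi_{\beta,\nu}\circ\mathcal R,\qquad0\le\nu\le2\beta.$$

The case $\nu=0$ is pure exploration.

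Always advancing puts mass at least $\frac12\cdot\frac{15}{16}\cdot\frac9{10}>0.4$ in the large room and at most $0.55$ in the pit. Hence $\mathcal H^*\ge4\log M$. Slater's condition holds with margin $1/10$, so Assumption 5.3 holds with $\nu^*\le10\log n$.

Let $p_i$ be the probability of advancing at gate $i$. Call a policy *trapped* if all $p_i\le3/4$. A trapped policy puts mass at most $1/20$ in the large room, and at most $2M$ pairs lie outside that room. Therefore

$$\mathcal H(\lambda)\le\log(4M)+\tfrac12\log M\le\tfrac12\mathcal H^*,\qquad\mathcal R(\lambda)\ge\tfrac15.\tag{Trap}$$

**Definition 6.1 (On-Policy Ascent Method).** At each iteration the method draws rollouts from its current, fully supported policy $\pi$. It changes the policy only at states visited by these rollouts. At those states the new policy satisfies

$$\sum_a\big(\pi^+(a|s)-\pi(a|s)\big)Q(s,a)\ge0,\qquad\pi^+(a|s)\le e^{H^{1/3}}\pi(a|s),$$

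where $Q$ is the exact action-value function of the exact pseudo-reward.

The first condition holds for mirror ascent and for any rule that moves each logit in the direction of its advantage. This includes policy gradient and natural policy gradient with an exact critic at visited states. The second condition is automatic when all action probabilities stay above an inverse polynomial in $H$.

**Theorem 6.2 (The Square Root Is Necessary).** *Let $\ell\in[\log2,H^{1/3}]$, and set*

$$W=\min\{H,\ \nu/5+\log M\},\qquad L=\Big\lfloor\tfrac1{20}\sqrt{HW/\ell}\Big\rfloor.$$

*Initialize $p_i=e^{-\ell}$ at every gate. With probability at least $3/4$, all iterates computed from the first $\exp(c\sqrt{HW\ell})$ rollouts are trapped. This holds for*

1. *every on-policy ascent method;*
2. *Algorithm 1 with any $R\ge\ell$, $T\ge3H$, $B\ge H(M^3+\beta)$ and $\eta\le H^{-4}(1+\nu)^{-2}$.*

*Proof.* **(Sketch)** The pit is heavily visited and so has low pseudo-reward. The risk of falling into it costs order $HW/L$ per advance, which outweighs the bonus unless the advance has occupancy $e^{-\Omega(HW/L)}$. Passing all gates by chance has probability $e^{-\Omega(L\ell)}$. The choice of $L$ balances these exponents. See Appendix C. ∎

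Taking $M=\lceil H\rceil$ gives three consequences.

- **Tightness.** Let $\ell=\log H$ and $\nu\le H$, with $\beta$ and $1/\eta$ polynomial in $H$ and $\varepsilon$ a small constant. Theorems 5.2 and 6.2 then both have exponent of order $\sqrt{H(\nu+\log H)\log H}$. For pure exploration, the worst case over instances and initializations is $H^{\Theta(\sqrt H)}$.
- **Uniform initialization.** The choice $\ell=\log2$ gives the lower bound $\exp(\Omega(\sqrt{H\log H}))$.
- **Large penalties.** The quadratic penalty with $\beta\ge H$ needs $e^{\Omega(H)}$ rollouts. On the same instance, the capped penalty of Corollary 5.4 needs $H^{O(\sqrt H)}$.

The box serves in [1] to bound the inverse occupancy map. The next result, proved in Appendix C, shows that it is also needed for exploration.

**Proposition 6.3 (No Projection).** *Let $\Phi=0$, $M=\lceil H\rceil$ and $L=\lceil40\log H\rceil$. Exact gradient ascent on $\mathcal H$, started at the uniform policy with $\eta\le H^{-2}$ and no projection, remains trapped for $e^{cH}$ iterations.*

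## 7 Concluding Remarks & Future Work

Projected entropy gradients explore every finite MDP at a cost that is subexponential in the horizon, and this cost is superpolynomial in the worst case. The lower bounds are consistent with [1], whose constants depend on the instance.

Our lower bounds do not cover replay buffers, added exploration bonuses or updates at unvisited states. For Algorithm 1 they require polynomially small steps and polynomially large batches. Theorem 5.1 uses no parametrization and depends on the size of the MDP only through $\log n$, which makes it a natural starting point for function approximation. It also remains open to characterize the environments in which the entropy gradient explores in polynomial time.

## A Technical Lemmas

**Lemma A.1 (Smoothness).** *For every $\theta$, $\|\nabla_\theta\mathcal H\|\le3H(\log n+2)$. The map $\theta\mapsto P(\theta)$ is $CH^2(\log n+\nu+L_\Phi)$-smooth.*

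*Proof.* Draw a time $t$ with probability $(1-\gamma)\gamma^t$, independently of the trajectory. Then $z_t\sim\lambda$, and

$$J(z):=\nabla\lambda(z)=\mathbb E[\psi_t\mathbf 1\{z_t=z\}],\qquad\nabla^2\lambda(z)=\mathbb E[(\psi_t\psi_t^\top+\nabla\psi_t)\mathbf 1\{z_t=z\}].$$

For the softmax, $\|\psi_t\|\le2(t+1)$ and $\|\nabla\psi_t\|\le t+1$. Also $\mathbb E(t+1)^j\le j!H^j$. With Cauchy–Schwarz, these give

$$\sum_z\|J(z)\|\le2H,\qquad\sum_z\frac{\|J(z)\|^2}{\lambda(z)}\le8H^2,\qquad\sum_z\|\nabla^2\lambda(z)\|\le CH^2.\tag{1}$$

Since $\Pr(-\log\lambda(z_t)>\log n+u)\le e^{-u}$, the $L^2$ norm of $\log\lambda(z_t)$ is at most $\log n+2$. Apply Cauchy–Schwarz and (1) to

$$\nabla\mathcal H=-\sum_zJ(z)\log\lambda(z),\qquad\nabla^2\mathcal H=-\sum_z\nabla^2\lambda(z)\log\lambda(z)-\sum_z\frac{J(z)J(z)^\top}{\lambda(z)}.$$

This gives the gradient bound and $\|\nabla^2\mathcal H\|\le CH^2\log n$. By (1), the gradient $\sum_zJ(z)\partial_z\Phi(\lambda)$ of the remaining term is $(CH^2\nu+4H^2L_\Phi)$-Lipschitz. ∎

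**Lemma A.2 (Same-Batch Estimator).** *Let $\xi\in(0,1/4]$ and $T\ge2H\log(2/\xi)$. With probability at least $1-6n/(B\xi^2)$,*

$$\|\hat g+\nabla_\theta P\|\le CnH(1+\nu+L_\Phi)\xi^{1/3}.$$

*Proof.* Put $\hat J(z)=\frac{1-\gamma}B\sum_{b,t}\gamma^t\psi_t^b\mathbf 1\{z^b_t=z\}$. With the convention $0\log0=0$,

$$\hat g=\sum_z\hat J(z)\hat r(z),\qquad-\nabla_\theta P=\sum_zJ(z)r(z).$$

Cauchy–Schwarz gives $\|J(z)\|\le3H\sqrt{\lambda(z)}$ and, pathwise, $\|\hat J(z)\|\le3H\sqrt{\hat\lambda(z)}$.

The truncation biases of $\hat\lambda(z)$ and $\hat J(z)$ are at most $\gamma^T\le\xi/2$ and $3H\gamma^{T/2}\le3H\xi/2$. These estimators are averages of $B$ independent terms of norm at most $1$ and $2H$, respectively. By Chebyshev's inequality, with the stated probability every $z$ satisfies

$$|\hat\lambda(z)-\lambda(z)|\le\xi,\qquad\|\hat J(z)-J(z)\|\le3H\xi.$$

On this event the terms involving $\Phi$ differ by at most $3nH\xi(\nu+L_\Phi)$ in total.

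For the entropy terms, fix $z$. If both masses are at most $2\xi$, then $\|J\log\lambda\|$ and $\|\hat J\log\hat\lambda\|$ are at most $CH\xi^{1/3}$. Otherwise both masses exceed $\xi$ and are within a factor of two of each other. In that case

$$\|\hat J\log\hat\lambda-J\log\lambda\|\le3H\xi\log(1/\xi)+5H\sqrt\xi\le CH\xi^{1/3}.$$

Summing over $z$ proves the claim. ∎

## B Proofs of the Upper Bounds

### B.1 Proof of Theorem 5.1

Write $\lambda,d$ for the occupancies of $\pi$ and $\bar\lambda,\bar d$ for those of $\bar\pi$. All trajectories in this proof follow $\bar\pi$. Define

$$y(s)=\log\frac{\bar d(s)}{d(s)},\qquad y_t=y(s_t),\qquad y_{-1}=0,$$

$$k=\big\lceil\sqrt{2HU/h}\big\rceil,\qquad X=1+(k+1)h\le1+2h+\sqrt{2HUh}.$$

Call time $t$ a *jump* if $y_t>y_{t-1}+h$. Let $\tau$ be the first time that is a jump or has $y_t>X$.

Split $\bar\lambda=\lambda_1+\lambda_2$ into the contributions of times $t<\tau$ and $t\ge\tau$. The mass of $\lambda_2$ is $q=\mathbb E\gamma^\tau$, where $\gamma^\infty=0$. The event $\{t<\tau\}$ is determined before $a_t$ is drawn, so

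$$\lambda_1(s,a)=d_1(s)\bar\pi(a|s),\qquad d_1\le\bar d\,\mathbf 1\{y\le X\}\le e^Xd.\tag{2}$$

**Step 1: Jumps are rare.** By $\bar\pi\le\pi/\delta$ and (Flow),

$$\begin{aligned}\sum_{t\ge0}\gamma^t\,\mathbb Ee^{y_t-y_{t-1}}&=H\sum_{s'}e^{y(s')}\Big[(1-\gamma)\mu_0(s')+\gamma\sum_{s,a}d(s)\bar\pi(a|s)\mathbb P(s'|s,a)\Big]\\&\le\frac H\delta\sum_{s'}e^{y(s')}d(s')=\frac H\delta.\end{aligned}$$

Markov's inequality gives $\mathbb E[\gamma^\tau\mathbf 1\{\tau\text{ is a jump}\}]\le He^{-h}/\delta=\rho$.

**Step 2: The bonus accumulates.** Suppose that $\tau$ is finite and is not a jump. Then $X<y_\tau\le(\tau+1)h$, so $\tau>k$. Moreover, $y_{\tau-j}>1+(k+1-j)h$ for $1\le j\le k$. Hence

$$\sum_{t<\tau}[y_t-1]_+\ge\frac{hk^2}2\ge HU.$$

Since $\gamma^t\ge\gamma^\tau$ for $t<\tau$, Step 1 yields

$$\sum_sd_1(s)[y(s)-1]_+\ge U(q-\rho).\tag{3}$$

**Step 3: A stopped performance difference.** Let $\bar r=-\log\bar\lambda-\nabla\Phi(\lambda)$. Convexity of $\Phi$ gives

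$$P(\pi)-P(\bar\pi)\le\langle\bar r,\bar\lambda\rangle-\langle r,\lambda\rangle.$$

Telescope the Bellman equation of $\pi$ up to time $\tau$. Since $r\ge-\nu$, we have $(1-\gamma)V\ge-\nu$, and so

$$\langle r,\lambda\rangle=(1-\gamma)\,\mathbb E\Big[\sum_{t<\tau}\gamma^t(r-A)(z_t)+\gamma^\tau V(s_\tau)\Big]\ge\langle r-A,\lambda_1\rangle-\nu q.$$

Together these give

$$P(\pi)-P(\bar\pi)\le\langle A,\lambda_1\rangle+\langle\bar r,\lambda_2\rangle+\nu q-\langle r-\bar r,\lambda_1\rangle.\tag{4}$$

We bound the three inner products in turn. First, (2) gives $\langle A,\lambda_1\rangle\le e^X\operatorname{Gap}(\pi,\bar\pi)$.

Second, $\bar\lambda\ge\lambda_2$ and Jensen's inequality give

$$\langle\bar r,\lambda_2\rangle\le q\log(n/q)+\nu q\le q\log(n/\rho)+\rho+\nu q.$$

Third, $r-\bar r=y+\log(\bar\pi/\pi)$, and the last term has nonnegative mean under each $\bar\pi(\cdot|s)$. Every real $y$ satisfies $y\ge[y-1]_++1-e^{-y}$. Since $\sum d_1=1-q$ and $\sum d_1e^{-y}\le\sum d=1$, inequality (3) gives

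$$\langle r-\bar r,\lambda_1\rangle\ge U(q-\rho)-q.$$

Substitute these bounds into (4). The terms proportional to $q$ cancel by the definition of $U$, which leaves $e^X\operatorname{Gap}(\pi,\bar\pi)+\rho(U+1)$. ∎

### B.2 Proof of Theorem 5.2

**Step 1: The comparator.** For a large absolute constant $C_0$, set

$$\rho=e^{-C_0\iota},\qquad R=\log(n/\rho),\qquad\delta=e^{-2R}/n.$$

Let $\pi^\circ$ minimize $P$, and let $\bar\pi=(1-\rho)\pi^\circ+\rho\,\pi_{\rm unif}$. Its logits lie in $\Theta_R$. Coupling the two policies gives $\|\lambda^{\bar\pi}-\lambda^{\pi^\circ}\|_1\le u:=2H\rho$.

Two distributions on $n$ points at $\ell_1$ distance at most $u\le1/2$ have entropies within $u\log(n/u)$ of each other [22, Theorem 17.3.3]. For $C_0$ large enough, therefore,

$$P(\bar\pi)-P(\pi^\circ)+\rho(U+1)\le u\big(\log(n/u)+\nu\big)+\rho(U+1)\le\varepsilon/4.\tag{5}$$

Put $\kappa=\delta\exp(-1-2h-\sqrt{2HUh})$. Since $h=O(\iota)$ and $U=O(\iota+\nu)$, we have $\log(1/\kappa)=O(\sqrt{H\iota(\iota+\nu)})$.

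**Step 2: A feasible direction.** Fix $\theta\in\Theta_R$, and write $\pi=\pi_\theta$ and $\Delta(\theta)=P(\theta)-P(\bar\pi)-\rho(U+1)$. Let $\pi'$ equal $\bar\pi$ at the states where $\sum_a\bar\pi(a|s)A(s,a)>0$, and $\pi$ elsewhere. Its logits $\theta'$ lie in $\Theta_R$.

With $w_{s,a}=\pi'(a|s)/\pi(a|s)\le1/\delta$, the path $\pi+\alpha(\pi'-\pi)$ has initial logit velocity

$$v_{s,a}=w_{s,a}-w_{s,a_0},\qquad\text{while}\qquad\theta'_{s,a}-\theta_{s,a}=\log w_{s,a}-\log w_{s,a_0}.$$

By the mean value theorem, $\theta+\delta v$ lies coordinatewise between $\theta$ and $\theta'$, and hence in $\Theta_R$. By (PG) and Theorem 5.1,

$$\langle\nabla P(\theta),\delta v\rangle=-\delta\operatorname{Gap}(\pi,\bar\pi)\le-\kappa\Delta(\theta).$$

**Step 3: Contraction.** The diameter of the box is at most $D_\Theta=2R\sqrt n$. Suppose that $\|\hat g+\nabla P\|\le\zeta$. The next iterate $\theta^+$ minimizes $-\langle\hat g,\cdot-\theta\rangle+\|\cdot-\theta\|^2/(2\eta)$ over the box. Compare it with $\theta+\alpha\delta v$ for $\alpha\in[0,1]$. Smoothness gives

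$$\Delta(\theta^+)\le(1-\alpha\kappa)\Delta(\theta)+\frac{\alpha^2D_\Theta^2}{2\eta}+\zeta D_\Theta.$$

Choose

$$\alpha=\frac{\varepsilon\eta\kappa}{2D_\Theta^2},\qquad\zeta=\frac{\varepsilon\alpha\kappa}{4D_\Theta},\qquad N=\Big\lceil\frac1{\alpha\kappa}\log\frac{4(\log n+2\nu)}\varepsilon\Big\rceil.$$

Since $\Delta(\theta^{(0)})\le\log n+2\nu$, unrolling gives $\Delta(\theta^{(N)})\le3\varepsilon/4$. With (5), this is the claimed accuracy.

Finally, choose $\xi$ so that the bound in Lemma A.2 equals $\zeta$. Set $T=\lceil2H\log(2/\xi)\rceil$ and $B=\lceil6nN/(\varepsilon\xi^2)\rceil$. By a union bound, all $N$ gradient estimates have error at most $\zeta$ with probability at least $1-\varepsilon$. Each of $N,B,T$ is polynomial in $e^\iota/(\eta\kappa)$, which proves the theorem. ∎

## C Proofs of the Lower Bounds

Throughout, $H$ is sufficiently large, $W=\min\{H,\nu/5+\log M\}$ and $\Gamma=HW/(20L)$. For gate $i$, write

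$$u_i=\lambda(i,\text{advance}),\qquad x_i=-\log u_i,\qquad D_i=Q(i,\text{advance})-Q(i,\text{leave}).$$

**Lemma C.1 (Advancing Has Low Value).** *Consider a fully supported trapped policy, and let $m=\varphi'_{\beta,\nu}(\mathcal R(\lambda))$. Then*

$$D_i\le5x_i+16+H(3/4)^{L-i}(x_i+10\log M+m)-\frac{\gamma H}{10L}\Big(m+\log\frac M2\Big).\tag{6}$$

*In particular, $D_i\le6x_i-\Gamma$ for $i\le L/2$.*

*Proof.* The small room has a constant pseudo-reward $r_0\ge\log M$. The pit has pseudo-reward at most $\log2-m$. Subtract $r_0$ from all rewards, which leaves $D_i$ unchanged. Leaving then has value at least $-r_0$.

Let $f(z)$ be the expected discounted number of visits to $z$ starting from $(i,\text{advance})$, including that pair. Then $\lambda(z)\ge u_if(z)$. We bound the value of advancing region by region.

- Gate $i+j$ has $f$-mass at most $(3/4)^{j-1}$. Over all gate pairs, therefore, $\sum f\le5$ and $\sum f\log(1/f)\le15$. The gates contribute at most $-r_0+5x_i+15$.
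- The large room has $f$-mass $F\le H(3/4)^{L-i}$, spread uniformly. It contributes at most $F(x_i+10\log M+m)+1$.
- The pit has $f$-mass at least $\gamma H/(10L)$ and shifted reward at most $-(m+\log(M/2))$.
- The small room contributes zero.

This proves (6). For $i\le L/2$ we have $H(3/4)^{L-i}\le1/100$. Also $H/(10L)\ge1$, and $m\ge\nu/5$ by (Trap). Thus

$$D_i\le6x_i+16-0.8\,\frac H{10L}(m+\log M)\le6x_i+16-1.6\,\Gamma\le6x_i-\Gamma,$$

where the last step uses $\Gamma\ge0.8\log H$. ∎

### C.1 Proof of Theorem 6.2

The chosen $L$ lies in $[40\log H,H/16]$, and

$$\sqrt H\le\sqrt{HW\ell}\le\Gamma\le2H^{7/6},\qquad L\ell\ge\Gamma/80.$$

It suffices to consider at most $e^{c\Gamma}$ rollouts, for a small absolute constant $c$.

**On-policy ascent methods.** Suppose that all $p_i\le e^{-\ell}$. Call gate $i$ *rare* if $i>L/2$ or $d^\pi(i)<e^{-\Gamma/12}$. Gates are visited in order, and $d^\pi(i)=(1-\gamma)\gamma^{i-1}\Pr(\text{visit }i)$. A rollout therefore visits a rare gate with probability at most

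$$e^{-\ell(L/2-1)}+2He^{-\Gamma/12}=e^{-\Omega(\Gamma)}.$$

At any other gate, $p_i$ can increase only if $D_i\ge0$. By Lemma C.1 this requires $u_i\le e^{-\Gamma/6}$, and hence $p_i\le e^{-\Gamma/12}$. The updated probability is then at most $\exp(H^{1/3}-\Gamma/12)\le e^{-\ell}$.

The bounds $p_i\le e^{-\ell}$ thus persist until a rare gate is visited. A union bound over the rollouts proves part 1.

**Algorithm 1.** We may assume $NB\le e^{c\Gamma}$. Modify the MDP so that advancing at gate $L$ always leads to the pit. The runs on the two MDPs can be coupled to agree until some rollout advances at gate $L$. We analyze the modified run.

Fix a trapped policy and a gate $i$. Then $\hat g_i=B^{-1}\sum_b\sigma_bY_b$, where

$$\sigma_b=\mathbf 1\{b\text{ visits }i\}\big(\mathbf 1\{b\text{ advances at }i\}-p_i\big),\qquad Y_b=(1-\gamma)\sum_{t=i-1}^{T-1}\gamma^t\hat r(z_t^b).$$

A pair visited at time $t$ has $\hat\lambda\ge\gamma^t/(BH)$. Hence $|Y_b|\le\nu+\log(BH)+1\le K:=\nu+\Gamma$. With $\omega=\Pr(\text{visit }i)\,p_i(1-p_i)$, we obtain

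$$|\hat g_i|\le K,\qquad\mathbb E\hat g_i^2\le2K^2\omega,\qquad\mathbb E\hat g_i=\omega\big(\mathbb E[Y_1\mid\text{advance}]-\mathbb E[Y_1\mid\text{leave}]\big),\tag{7}$$

where we condition on the action of rollout $1$ at gate $i$.

*The drift is negative.* Let $\tilde\lambda$ be the contribution of rollouts $2,\dots,B$ to $\hat\lambda$. Since $T\ge3H$ and $p_1\le3/4$, its mean is at least $0.47$ at the pit and $0.11/M$ at each small-room state. By Hoeffding's inequality and $B\ge HM^3$, these masses are at least $0.45$ and $0.1/M$, except with probability $e^{-\Omega(H^2)}$.

Condition on such a $\tilde\lambda$, which is independent of rollout $1$. On the pit and the small room, computing rewards from $\tilde\lambda$ in place of $\hat\lambda$ changes them by at most $(10M+2\beta)/B\le2/H$. After this replacement, the average reward $r_0$ in the small room is at least $\log M$ by Jensen's inequality. The reward in the pit is at most $1-\nu/5$. Rewards at visited gates lie in $[0,\log(2BH)]$.

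Subtract $r_0$ as in Lemma C.1. Advancing leads to at most five gate visits and at least $0.8H/(10L)$ discounted pit visits, in expectation. The difference of conditional means in (7) is therefore at most

$$\frac{\gamma^{i-1}}H\Big(5\log(2BH)+4-\frac{0.8H}{10L}(W-1)\Big)\le-\frac{1.3\,\Gamma}H.$$

The exceptional event contributes at most $2Ke^{-\Omega(H^2)}$. This is negligible because $\nu\le2\beta\le2B\le2e^{c\Gamma}$. We conclude that $\mathbb E\hat g_i\le-\omega\Gamma/H$.

*Noise does not overcome the drift.* The step size satisfies $\Gamma\eta K\le1$ and $2\eta K^2H\le1$. Using (7) and $e^x\le1+x+x^2$ for $|x|\le1$,

$$\mathbb Ee^{\Gamma\eta\hat g_i}\le1-\Gamma^2\eta\omega/H+2\Gamma^2\eta^2K^2\omega\le1.$$

Let $Z_k=\sum_i\exp\big(\Gamma(\theta_i^{(k)}-\theta^{(0)}_i)\big)$. Stop when some logit first exceeds its initial value by more than $\log(3/2)$. Before then,

$$p_i\le\tfrac32e^{-\ell}\le\min\{3/4,\ e^{-\ell/3}\},$$

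so the policy is trapped. Projection maps a coordinate $v$ to at most $\max\{v,\theta_i^{(0)}\}$. Hence $\mathbb E[Z_{k+1}\mid\theta^{(k)}]\le Z_k+L$ before stopping.

By Markov's inequality, stopping occurs within $N$ iterations with probability at most $L(N+1)(2/3)^\Gamma$. Before stopping, some rollout advances at gate $L$ with probability at most $NBe^{-L\ell/3}$. For small $c$ these probabilities sum to less than $1/4$, which proves part 2. ∎

### C.2 Proof of Proposition 6.3

Here $H/1000\le\Gamma\le H$. By (PG), the update is

$$\theta_i^+=\theta_i+\eta u_i(1-p_i)D_i.$$

By Lemma A.1, each step has length at most one. Consider the first $N\le e^{c\Gamma}$ iterations, up to the first policy that is not trapped.

**Little mass passes the first gate.** We have $u_1=p_1/(2H)$. Whenever $\theta_1\ge-\Gamma/20$, it follows that $x_1\le\Gamma/12$ and $D_1\le-\Gamma/2$. In such a step $\theta_1$ decreases by at least $\eta u_1\Gamma/8$.

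Up to the first crossing of $-\Gamma/20$, the sum of $\eta u_1$ is therefore at most $(8/\Gamma)(\Gamma/20+1)\le1/2$. Afterwards $\theta_1$ stays below $1-\Gamma/20$, so the remaining sum is at most $Ne^{1-\Gamma/20}\le1/2$. Altogether,

$$\sum_k\eta\,u_1^{(k)}\le1.\tag{8}$$

**No logit rises.** By (6), $D_i\le CH(x_i+\log H)$ at every gate. A step with $x_i\ge\Gamma/6$ thus raises $\theta_i$ by at most $e^{-\Gamma/7}$. By Lemma C.1, a step with $x_i<\Gamma/6$ can raise $\theta_i$ only if $i>L/2$. In that case the increase is at most

$$CH^2(3/4)^{L/2-1}\eta u_1\le CH^{-3}\eta u_1.$$

By (8), the total increase of each logit is at most $Ne^{-\Gamma/7}+CH^{-3}<1$. All logits start at zero, so $p_i\le e/(1+e)<3/4$ throughout, and the policy remains trapped. ∎
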